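# Hard limits select oriented gratings in Linsker's Hebbian network for sharply tuned inputs and wide arbors

Claude

*Autonomous unpublished manuscript*

## Abstract

Linsker found oriented, grating-like receptive fields in the last layer of a simulated Hebbian network. MacKay and Miller observed that the linear dynamics account for the spatial frequency of these cells but not for their orientation, and they suspected the hard limits on the synapses. We analyse the ground states of the full nonlinear problem in the continuum limit. The arbor is a gaussian of radius $R$. The input is isotropic, and its power spectrum has a single, sufficiently sharp peak of width $1/\ell$.

If $R/\ell$ is large, the DC bias is $O(\ell/R)$ and the high-frequency tail of the spectrum is $O(\ell^2/R^2)$, then every ground state is locally close to a square-wave grating, with one orientation across the whole arbor. If instead $1\ll R\ll\ell$ and the bias is small, concentric rings have lower energy than any sharply oriented structure, and every ground state has orientation index below $0.7$. Both results rest on a sharp inequality: among periodic solutions of the Helmholtz equation with a given mean square, a plane wave has the largest mean absolute value.

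## 1 Introduction

In Linsker's layered network [8], a Hebbian rule driven by noise produces first centre–surround cells and then cells whose synapses form parallel bars of alternating sign. MacKay and Miller [9] explained the centre–surround cells through the eigenvectors of the learning equation. They also showed why this method cannot explain the bars. At the higher layers the leading eigenvectors are nearly degenerate, and the linear dynamics have no preference for those mixtures that happen to be gratings. They suggested that the choice is made after the synapses saturate, and left open why it should favour a grating.

Related models have since been studied by simulation [10] and through their principal eigenfunctions [5, 14]. Feng, Pan and Roychowdhury [4] determined when a prescribed saturated pattern is an attractor of Linsker's rule, which does not identify the pattern of least energy. Bifurcation theory compares stripes with spots at small amplitude on a fixed lattice [3], but saturated synapses have no small amplitude.

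Global minimality of stripes in an isotropic model has been proved by Daneri and Runa [2] and by Reggiani [11, 12]. Their energies are a perimeter plus a power-law, Coulomb or Yukawa repulsion, in a homogeneous box. Linsker's energy has no perimeter term, its kernel has no special algebraic form, and its arbor is inhomogeneous and circularly symmetric.

In this paper we prove that, for sharply tuned inputs, the hard limits do select an oriented grating as the ground state. We also find, up to a constant factor, how wide the arbor must be for this to happen.

### 1.1 Linsker's equation and its energy

We use the continuum form given in [9], with $w_{\max}=1$. Let $v(x)$ be the strength of the synapses from $x\in\mathbb R^2$, let $A(x)=e^{-|x|^2/2R^2}$ be their density, and let $C(x-y)$ be the input covariance. The receptive field is $W=Av$. The learning rule is

$$\dot v=k_1+C*W+k_2\int W\qquad\text{subject to }-1\le v\le1. \tag{1}$$

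It performs constrained gradient descent on

$$E(v)=-\tfrac12Q(v)-\tfrac12k_2\Big(\int W\Big)^2-k_1\int W,\qquad Q(v)=\int W\,(C*W).$$

A *ground state* is a minimiser of $E$ over measurable $v$ with $|v|\le 1$. Ground states exist by weak-$*$ compactness. They are the states sought by simulated annealing, which Linsker used at the higher layers.

We assume either that $k_2<0$, in which case the *DC bias* is $g=k_1/(|k_2|N)$ with $N=\int A$, or that $k_1=k_2=0$, in which case $g=0$. Up to a constant, $-2E=Q-|k_2|(\int W-gN)^2$. Consequently

$$\int Av_0=gN\ \text{ and }\ E(v)\le\min E+d\quad\Longrightarrow\quad Q(v)\ge Q(v_0)-2d. \tag{2}$$

### 1.2 Overview

Section 2 defines the class of covariances and two measures of orientation. Section 3 states the inequality that describes the effect of the hard limits. Section 4 contains the main results, theorems 2 and 3. Section 5 treats a cascade of centre–surround layers and a periodic model system whose ground states can be found exactly. The proofs are in the appendices.

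Throughout, $c=2/\pi$, $\|\cdot\|$ is the $L^2$ norm, and $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$.

## 2 Tuned covariances and oriented cells

### 2.1 The covariance

We choose units so that the power spectrum $\hat C$ peaks at wavenumber 1 with height 1.

**Assumption 1** *The spectrum $\hat C$ is non-negative and circularly symmetric, and for some $\ell\ge1$ and $M\ge1$,*

$$1-M\ell^2(|\xi|^2-1)^2\;\le\;\hat C(\xi)\;\le\;\frac1{1+\ell^2(|\xi|^2-1)^2}. \tag{3}$$

This fixes the width of the peak to be of order $1/\ell$ and leaves its shape free. We call $\ell$ the *coherence length*. The *tail* of the spectrum is

$$\eta=\sup_{|\xi|>2}\hat C(\xi).$$

### 2.2 Two measures of orientation

The output variance $Q(v)$ is the total mass of the measure $d\mu_v=(2\pi)^{-2}\hat C|\hat W|^2d\xi$. Writing $\psi$ for the polar angle of $\xi$, we define the *orientation index*

$$\mathcal O(v)=\frac1{Q(v)}\Big|\int e^{2i\psi}d\mu_v\Big|\in[0,1].$$

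It is near 1 precisely when nearly all the output is due to inputs close to one orientation.

The second measure concerns the synapses themselves. For a unit vector $n$ and a window radius $L$, let

$$D_L(v,n)=\frac1{\|A\|^2}\int A(x)^2\,\min_{\vartheta}\ \frac1{\pi L^2}\int_{|h|<L}\big|v(x+h)-\operatorname{sign}\cos(n\cdot h+\vartheta)\big|\,dh\,dx .$$

If $D_L$ is small, then $v$ resembles a square-wave grating in most windows. The phase may drift between distant windows, but the normal $n$ is the same in all of them.

The eigenfunctions of the linear dynamics can be taken to be radial functions times $\cos l\theta$ or $\sin l\theta$ [9]. These have $\mathcal O=1/2$ for $l=1$ and $\mathcal O=0$ otherwise. So if the hard limits are replaced by a constraint on $\int Av^2$, there is always a maximiser of $Q$ with $\mathcal O\le1/2$.

## 3 General theorem: the effect of the hard limits

When $\ell$ is large, the Hebbian drive $u=C*W$ nearly solves the Helmholtz equation $\Delta u+u=0$. The linear dynamics treat all solutions of this equation alike. Bounded synapses respond to the drive with $v=\operatorname{sign}u$, and the resulting gain is $\int A|u|$. The hard limits therefore favour the wave with the largest mean absolute value for its power.

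For a smooth real function $u$, define its *defect* and *local amplitude* by

$$e=\Delta u+u,\qquad \rho=\sqrt{u^2+|\nabla u|^2}.$$

**Theorem 1**

1. *Every periodic solution of $\Delta u+u=0$, in any dimension, satisfies*
$$\langle|u|\rangle\le\frac{2\sqrt2}{\pi}\,\langle u^2\rangle^{1/2},$$
*where the brackets denote spatial means. Plane waves give equality.*

2. *There is an absolute constant $\Lambda$ such that, for $R\ge1$ and every real $u\in L^2(\mathbb R^2)$ with $\hat u$ supported in $|\xi|\le2$,*
$$2\int A|u|-\|u\|^2+\tfrac14\|\rho-2cA\|^2\;\le\;2c^2\|A\|^2+\Lambda\big(1+\|e\|^2\big). \tag{4}$$

3. *On any flat two-dimensional torus, with $A\equiv1$ and the same restriction on the spectrum of $u$, (4) holds with $\Lambda\|e\|^2$ as its last term.*

The proof, in appendix A, bounds $|u|-c\rho$ by the divergence of an explicit vector field. The use of $\rho$, and of auxiliary functions of the phase of an eigenfunction, is familiar from gradient estimates [7, 15]. Calibration by a vector field built from the competing configuration is used, with a different field, in [12].

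The size of the error in (4) is essential. The main term is of order $R^2$, whereas the error is quadratic in $e$ and independent of $R$. This is precise enough to detect a single point defect in a very large grating.

## 4 Criteria for the emergence of oriented cells

### 4.1 Wide arbors

**Theorem 2** *There is an absolute constant $\ell_0$ with the following property. For every $M\ge1$, $L\ge1$ and $\varepsilon>0$ there is a number $T$ such that, if assumption 1 holds with $\ell\ge\ell_0$ and*

$$R\ge T\ell,\qquad |g|\le M\ell/R,\qquad \eta\le M\ell^2/R^2,$$

*then every ground state $v$ satisfies*

$$\mathcal O(v)>1-\varepsilon\qquad\text{and}\qquad D_L(v,n)<\varepsilon\ \text{ for some unit vector }n.$$

*The same holds for every state with $E(v)\le\min E+M\ell^2$.*

The proof is in appendix B. The condition on $\eta$ prevents the harmonics of the square wave from affecting the comparison. If $\hat C$ vanishes for $|\xi|>2$, it holds for all $R$.

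The theorem excludes spots, plaids and random mixtures of eigenvectors. It also excludes structures that are striped locally but have no overall orientation, such as labyrinths, patchworks of gratings and concentric rings.

### 4.2 Narrow arbors

One might expect it to be enough for the arbor to contain many oscillations of the covariance. The next theorem, proved in appendix C, shows that it is not.

**Theorem 3** *For every $M\ge1$ there is an $\varepsilon_0>0$ such that, if assumption 1 holds and*

$$1/\varepsilon_0\le R\le\varepsilon_0\ell,\qquad|g|\le\varepsilon_0,$$

*then every ground state has $\mathcal O(v)<0.7$.*

*Moreover, in the limit $R\to\infty$, $R/\ell\to0$, $g\to0$, there are concentric rings with $\int W=gN$ whose output variance exceeds that of any sequence of states with $\mathcal O\to1$ by an asymptotic factor of at least*

$$\sqrt{2/\pi}\;\Gamma(3/4)^2=1.198\ldots$$

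### 4.3 Discussion of the two regimes

For small bias and tail, as specified in the theorems, the results are:

| Regime | Arbor | Ground states |
|---|---|---|
| 1 | $1\ll R\ll\ell$ | Not sharply oriented; rings beat every grating. |
| 2 | $R\gg\ell\ge\ell_0$ | Square-wave gratings locally, with a single orientation. |

Away from their centre, rings are locally plane waves, so they suit the hard limits as well as a grating does. In regime 1 the input is coherent across the arbor, and the rings gain by focusing the drive where the synapses are densest. In regime 2 the input loses coherence long before it crosses the arbor. The amplitude of the drive must then follow the local synaptic density, and a focus becomes expensive.

## 5 Further applications of the analysis

### 5.1 A cascade of centre–surround layers

We idealise Linsker's higher layers as $j$ identical circularly symmetric filters $H$, applied to activity with gaussian covariance. Then

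$$\hat C(\xi)\propto e^{-b_0|\xi|^2}|\hat H(\xi)|^{2j},\qquad b_0>0.$$

Suppose that $|\hat H|^2$, as a function of wavenumber, is $C^2$, tends to zero at infinity, and has a unique global maximum, which is non-degenerate and not at zero.

For large $j$, the second radial derivative of $\log\hat C$ on a fixed interval about that maximum lies between two negative multiples of $j$. Outside the interval, the normalised spectrum is at most a constant times $e^{-\delta j-b_0|\xi|^2}$, for some $\delta>0$. After the change of units, assumption 1 therefore holds with $\ell$ a fixed small multiple of $\sqrt j$ and with $M$ independent of $j$. The tail $\eta$ is exponentially small in $j$.

For large $j$ and $|g|\le\ell/R$, theorem 2 then gives oriented gratings throughout a range

$$T'\sqrt j\le R\le e^{\delta'j}.$$

For small $g$, theorem 3 rules out sharp orientation when $R_0\le R\le\varepsilon'\sqrt j$. The constants are independent of $j$. So the arbor needed for sharp orientation grows as the square root of the depth. This agrees qualitatively with Linsker's use of enlarged arbors at the layer where his oriented cells appeared.

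### 5.2 A periodic model system

With a uniform arbor the selection is exact. The proof is in appendix D.

**Theorem 4** *Let $A\equiv1$ on a flat two-dimensional torus that admits a plane wave of wavenumber 1. Let assumption 1 hold with $\ell\ge\ell_0$ and $\eta=0$, and let $g=0$. Then the ground states are exactly those gratings $\operatorname{sign}\cos(n\cdot x+\vartheta)$, $|n|=1$, that are periodic on the torus.*

The threshold $\ell_0$ depends neither on the size of the torus nor on the shape of the spectrum.

## 6 Discussion

For sharply tuned inputs, theorem 2 confirms at the level of ground states the suggestion in [9] that orientation is decided by saturation. The covariance chooses the wavelength. The hard limits choose a plane wave among all waves of that wavelength. An arbor much wider than the coherence length then makes the plane waves in different places share one direction.

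The results have several limits. They concern states of low energy, and we have not shown that equation (1) reaches such states from random initial conditions. We have not estimated $\ell_0$, and $T$ is obtained by compactness. The theorems therefore do not certify Linsker's particular parameters, which gave only a few lobes. We have not determined the ground state in regime 1, the nature of the crossover at $R\sim\ell$, or the effect of a large DC bias.

### Biological discussion

The case $k_1=k_2=0$ is the one that arises when $v$ is the difference between ON and OFF inputs [9, 10]. Theorem 2 covers it, so neither the DC constraint nor lateral interaction is needed for the ground state of a single cell to be oriented. Oscillating correlations remain an assumption, and the evidence for them in the developing visual pathway is poor [5].

## A Proof of Theorem 1

In this appendix $\lesssim$ hides absolute constants. We treat parts 2 and 3 together by setting $\iota=1$ in the plane and $\iota=0$ on a torus. Put $\sigma=\rho-2cA$ and $t=u/\rho$. Quotients by $\rho$ are taken to be zero where $\rho=0$.

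For $0\le\varphi\le\pi/2$, define

$$m=\frac{c}{\sin^2\varphi}\int_0^\varphi y\sin^2y\,dy,\qquad \alpha=(c-m)\sin\varphi-c\varphi\cos\varphi,\qquad \beta=(c-m)\cos\varphi+c\varphi\sin\varphi-1 .$$

Dots will denote derivatives in $\varphi$. From $\dot m=c\varphi-2m\cot\varphi$ we obtain

$$\dot\alpha=m\cos\varphi,\qquad \dot\beta=\frac{2m}{\sin\varphi}-m\sin\varphi,\qquad \alpha\sin\varphi+\beta\cos\varphi+m=c-\cos\varphi. \tag{5}$$

Since $m\ge0$ and $\alpha(0)=0$, we have $\alpha\ge0$. Let

$$a=\frac{\alpha}{\sin\varphi},\qquad b=\beta-\alpha\cot\varphi=\frac{c\varphi}{\sin\varphi}-1 .$$

The functions $a,b,\beta$ are even and analytic in $\varphi$, so they are smooth functions of $t=\cos\varphi\in[0,1]$. We extend them to $[-1,1]$, with $a$ even and $b,\beta$ odd in $t$. The extensions are Lipschitz because $b$ and $\beta$ vanish at $\varphi=\pi/2$. This is where the value $c=2/\pi$ is used. Primes will denote derivatives in $t$.

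**Lemma 1** *For any real-analytic $u$ on $\mathbb R^d$, in the sense of distributions,*

$$|u|\le c\rho+\operatorname{div}X-Y,\qquad X=a(t)\nabla\rho+b(t)\nabla u,\qquad Y=a(t)\frac{\nabla u}{\rho}\cdot\nabla e+\beta(t)e .$$

*Proof.* Constants give equality, so let $u$ be non-constant. Suppose first that $\rho>0$ everywhere. Then $X$ is locally Lipschitz, and it suffices to check the inequality almost everywhere. The sets $\{u=0\}$ and $\{\nabla u=0\}$ are null, and $X,Y$ are unchanged by $u\to-u$. So we may work where $u>0$ and $s=|\nabla u|>0$.

Write $u=\rho\cos\varphi$, $s=\rho\sin\varphi$ and $\nu=\nabla u/s$. Then

$$X=\alpha\nabla s+\beta\nabla u,\qquad Y=\alpha\,\nu\cdot\nabla e+\beta e,\qquad \rho\nabla\varphi=\cos\varphi\,\nabla s-\sin\varphi\,\nabla u .$$

By (5), $\dot\alpha\nabla s+\dot\beta\nabla u=m\rho(\nabla\varphi+2\nu)$. Hence

$$\operatorname{div}X=\alpha\Delta s+\beta\Delta u+m\rho\big(|\nabla\varphi+\nu|^2-1\big).$$

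Bochner's identity reads $s\Delta s+|\nabla s|^2=|D^2u|^2+\nabla u\cdot\nabla\Delta u$. As $|\nabla s|\le|D^2u|$, it gives $\Delta s\ge-s+\nu\cdot\nabla e$. Using $\alpha,m\ge0$ and then (5),

$$\operatorname{div}X\ge-\rho(\alpha\sin\varphi+\beta\cos\varphi+m)+Y=u-c\rho+Y.$$

For general $u$, apply this to $u+\epsilon$, where $-\epsilon\to0$ through regular values of $u$ (Sard's theorem). The corresponding $X$ and $Y$ are locally uniformly bounded and converge almost everywhere, so the inequality passes to the limit. •

Part 1 follows. If $e=0$ then $Y=0$, and averaging gives

$$\langle|u|\rangle\le c\langle\rho\rangle\le c\langle\rho^2\rangle^{1/2}=c\sqrt2\,\langle u^2\rangle^{1/2}.$$

From now on $u\not\equiv0$ has spectrum in $|\xi|\le2$. It is then analytic with bounded derivatives, and $\|\nabla e\|\le2\|e\|$.

**Lemma 2** *There is a function $\Omega\ge0$ with*

$$|\nabla\rho|\lesssim\Omega,\qquad|D^2u|\lesssim\rho+\Omega,\qquad\|\Omega\|\lesssim\|\sigma\|+\iota .$$

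*Proof.* Fix a Schwartz function $K$ with $\hat K=1$ on $|\xi|\le4$, and let

$$\Omega(x)^2=\int_{\mathbb R^2}|\nabla K(h)|\,|\rho(x-h)-\rho(x)|^2dh .$$

The last bound follows from $\|\rho(\cdot-h)-\rho\|\le2\|\sigma\|+2c|h|\,\|\nabla A\|$ and $\|\nabla A\|\lesssim\iota$.

The vector $U=(u,\nabla u)$ satisfies $U=K*U$ and $|U|=\rho$. Hence $|\nabla U|\le|\nabla K|*\rho\lesssim\rho+\Omega$. This gives the second bound, and also the first wherever $\rho\le\Omega$.

Next, $\rho^2=K*\rho^2$ and $\int\nabla K=0$, so

$$2\rho|\nabla\rho|(x)=\Big|\int\nabla K(h)\big(\rho^2(x-h)-\rho^2(x)\big)dh\Big|\lesssim\rho\Omega+\Omega^2 .$$

This gives the first bound wherever $\rho>\Omega$. •

Let $T_j$ be the Chebyshev polynomials, and let $\Pi$ be the projection onto frequencies $|\xi|\le2$. For a plane wave, $\rho T_j(t)$ is the $j$th harmonic, which $\Pi$ removes if $j\ge3$. The next lemma is a stable version of this fact.

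**Lemma 3** *For $j\ge3$, $\ \|\Pi(\rho T_j(t))\|\lesssim j\,(\|e\|+\|\nabla\rho\|)$.*

*Proof.* Let $f$ be Lipschitz on $[-1,1]$ and $C^1$ away from 0. Then $f(t)\nabla u$ and $\rho f(t)$ are Lipschitz functions of $U$ vanishing at $U=0$, so they lie in $H^1$. From $\rho\nabla t=\nabla u-t\nabla\rho$ we get

$$\operatorname{div}(f(t)\nabla u)=\rho\big[(1-t^2)f'-tf\big]+fe-tf'\,\frac{\nabla u}\rho\cdot\nabla\rho . \tag{6}$$

Now $\nabla(\rho T_j)=T_j'\nabla u+(T_j-tT_j')\nabla\rho$. Apply (6) with $f=T_j'$, and use Chebyshev's equation $(1-t^2)T_j''-tT_j'=-j^2T_j$:

$$(\Delta+j^2)(\rho T_j)=T_j'e-tT_j''\,\frac{\nabla u}{\rho}\cdot\nabla\rho+\operatorname{div}\big((T_j-tT_j')\nabla\rho\big).$$

We have $|\nabla u|/\rho=\sqrt{1-t^2}$. The inequalities of Markov and Bernstein give $|T_j'|\le j^2$ and $\sqrt{1-t^2}\,|T_j''|\le j^3$. Applying $\Pi$, we find

$$(j^2-4)\,\|\Pi(\rho T_j)\|\lesssim j^2\|e\|+j^3\|\nabla\rho\|.\qquad\bullet$$

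**Lemma 4** $\quad\big|\int(\rho Y+\tfrac c2ue)\big|\lesssim\|e\|\,(\|e\|+\|\nabla\rho\|).$

*Proof.* Integrate the term $a\nabla u\cdot\nabla e$ by parts and use (6) with $f=a$. Up to an error of the permitted size, the integral equals $\int e\rho\,\gamma(t)$, where

$$\gamma=\beta-(1-t^2)a'+ta+\tfrac c2t .$$

This function is odd in $t$. For $t=\cos\varphi>0$ we have $-(1-t^2)a'+ta=\dot\alpha=m\cos\varphi$, and so

$$\gamma=\tfrac{3c}2\cos\varphi+c\varphi\sin\varphi-1 .$$

Expand $\gamma=\sum_{j\text{ odd}}\gamma_jT_j$, with $\gamma_j=\frac4\pi\int_0^{\pi/2}\gamma\cos j\varphi\,d\varphi$. The first coefficient vanishes:

$$\tfrac\pi4\gamma_1=\tfrac{3c}{2}\cdot\tfrac\pi4+c\cdot\tfrac\pi8-1=0 .$$

Also $\ddot\gamma+\gamma=2c\cos\varphi-1$, with $\dot\gamma=0$ at $\varphi=0$ and $\gamma=0$ at $\varphi=\pi/2$. Two integrations by parts give $|\gamma_j|=4/(\pi j(j^2-1))$ for odd $j\ge3$. Thus $\sum j|\gamma_j|<\infty$. Since $e=\Pi e$, lemma 3 completes the proof. •

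We can now prove parts 2 and 3. Integrate lemma 1 against $2A$, and substitute $\|u\|^2=\frac12\|\rho\|^2+\frac12\int ue$ and $2A=(\rho-\sigma)/c$. The result is

$$2\int A|u|-\|u\|^2\le2c^2\|A\|^2-\tfrac12\|\sigma\|^2-2\int\nabla A\cdot X+\frac1c\int\sigma Y-\frac1c\int\big(\rho Y+\tfrac c2ue\big).$$

If $B'=b$, then $X=\nabla(\rho B(t))+(a-B+tb)\nabla\rho$. In the plane $\|\Delta A\|\lesssim1/R$ and $\|A\|\lesssim R$. So by lemma 2,

$$\Big|\int\nabla A\cdot X\Big|\lesssim\|\Delta A\|\,\|\rho\|+\|\nabla A\|\,\|\nabla\rho\|\lesssim\iota\,(1+\|\sigma\|).$$

We also have $\|Y\|\lesssim\|e\|$. By lemmas 2 and 4, the last two integrals are therefore $\lesssim\|e\|(\iota+\|\sigma\|+\|e\|)$. By Young's inequality the three error terms together are at most $\frac14\|\sigma\|^2+\Lambda(\iota+\|e\|^2)$. This proves theorem 1. •

## B Proof of Theorem 2

Let $\ell_0=\max(1,\sqrt{2\Lambda})$. Implied constants may now depend on $M$. Given a state $v$, define its drive $u$ by

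$$\hat u=\mathbf 1_{|\xi|\le2}\,\hat C\,\hat W,$$

and let $e,\rho,\sigma,\Omega$ be as in appendix A.

### B.1 Energy estimates

**Lemma 5** *If $\ell\ge\ell_0$, then for every state $v$, in the plane or on a torus,*

$$Q(v)+\tfrac14\|\sigma\|^2+\tfrac12\ell^2\|e\|^2+2\int A\,(|u|-uv)\le(2c^2+\eta)\|A\|^2+\Lambda\iota .$$

*Proof.* By Plancherel's theorem, $Q(v)\le\int uW+\eta\|A\|^2$. The upper bound in (3) gives $\|u\|^2+\ell^2\|e\|^2\le\int uW$. Hence

$$Q(v)\le2\int Auv-\|u\|^2-\ell^2\|e\|^2+\eta\|A\|^2 ,$$

and theorem 1 applies. •

It suffices to consider a sequence of systems and states satisfying the hypotheses of theorem 2 with $R/\ell\to\infty$. We must find a unit vector $n$ and a subsequence along which $\mathcal O(v)\to1$ and $D_L(v,n)\to0$. We suppress the index of the sequence.

**Lemma 6** *There is a state $v_0$ with $\int Av_0=gN$ and $Q(v_0)\ge2c^2\|A\|^2-O(\ell^2)$.*

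*Proof.* Take $v_0=\operatorname{sign}(\cos x_1-\cos p)$. By continuity we can choose $p\in[0,\pi]$ so that $\int Av_0=gN$. The mean of $v_0$ is $2p/\pi-1$, and the mean of $v_0\cos x_1$ is $c\sin p$.

The average of a bounded $2\pi$-periodic function of $x_1$ with weight $A$ or $A^2$ differs from its mean by $O(e^{-R^2/4})$. In particular $|p-\pi/2|\lesssim\ell/R$.

Let $W_0=Av_0$ and $f=2c\sin p\;A\cos x_1$. Every term of $(\Delta+1)^2f$ contains at least two derivatives of $A$, so $\|(\Delta+1)^2f\|\lesssim1/R$. By (3), $\|f-C*f\|\lesssim\ell^2/R$. Since $0\le\hat C\le1$,

$$Q(v_0)\ge2\int W_0\,(C*f)-\int f\,(C*f)\ge2\int W_0f-\|f\|^2-O(\ell^2)=2c^2\sin^2\!p\,\|A\|^2-O(\ell^2).$$

Finally $\cos^2\!p\,\|A\|^2\lesssim\ell^2$. •

Combining (2) with lemmas 5 and 6, and using $\eta\|A\|^2\lesssim\ell^2$, we obtain

$$\|e\|=O(1),\qquad\|\sigma\|+\|\Omega\|=O(\ell)=o(R),\qquad\int A\,(|u|-uv)=o(R^2). \tag{7}$$

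### B.2 The orientation field

The local orientation of $u$ is recorded by the symmetric matrix

$$S=\nabla u\otimes\nabla u-u\,D^2u+ue\,I .$$

For a plane wave with normal $n$ it equals $\rho^2\,n\otimes n$. In general its trace is $\tau=\rho^2+ue$. Direct calculation, using $\rho\nabla\rho=u\nabla u+D^2u\,\nabla u$, gives

$$\operatorname{div}S=2e\nabla u,\qquad(S-\tau I)\nabla u=-u\rho\nabla\rho,\qquad2\nabla u\otimes\nabla u-S=\tfrac12D^2(u^2)-ue\,I. \tag{8}$$

Identify vectors with complex numbers and put $q=S_{11}-S_{22}+2iS_{12}$. Then

$$\operatorname{div}S=\partial_zq+\partial_{\bar z}\tau . \tag{9}$$

We pass to the scale of the arbor by writing $\tilde f(y)=f(Ry)$, so that $\|\tilde f\|=\|f\|/R$. Let

$$\rho_\infty(y)=2c\,e^{-|y|^2/2},\qquad V(y)=(\nabla u/\rho)(Ry),$$

and note that $|V|\le1$. By (7), $\tilde\rho\to\rho_\infty$ and $\tilde\Omega\to0$ in $L^2$, while $R\tilde e$ is bounded in $L^2$. It follows that $\tilde\tau\to\rho_\infty^2$ in $L^1$.

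**Lemma 7** *Along a subsequence, $\tilde S\to\rho_\infty^2P$ in $L^1$, where $P$ is a bounded field of symmetric matrices of trace 1.*

*Proof.* By (8), $F=\operatorname{div}\tilde S=2\tilde\rho\,R\tilde e\,V$ is bounded in $L^1$. Solving (9) by Fourier transformation gives

$$\tilde q=\frac1{\pi\bar z}*F-\mathcal B\tilde\tau ,$$

where $\mathcal B$ is the singular integral with multiplier $(\xi_1+i\xi_2)/(\xi_1-i\xi_2)$.

The kernel $1/\pi\bar z$ is locally integrable and tends to zero at infinity. So the first term is precompact in $L^1_{\rm loc}$, by the Kolmogorov–Riesz criterion. The Calderón–Zygmund bound $|\{|\mathcal Bf|>\lambda\}|\lesssim\|f\|_{L^1}/\lambda$ [13, chapter II] shows that the second term converges in measure.

A subsequence of $\tilde S$ therefore converges almost everywhere. By lemma 2, $|\tilde S|\lesssim\tilde\rho(\tilde\rho+\tilde\Omega)$, and this majorant converges to $\rho_\infty^2$ in $L^1$. The generalised dominated convergence theorem finishes the proof. •

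**Lemma 8** *We have $P=n\otimes n$, where $n=(\cos\theta,\sin\theta)$, $\theta\in H^1_{\rm loc}(\mathbb R^2)$ and $n\cdot\nabla\theta=0$. Also $\tilde\rho\,(I-P)V\to0$ in $L^2$.*

*Proof.* The second identity in (8) gives $|(\tilde S-\tilde\tau I)V|\lesssim\tilde\rho\,\tilde\Omega$, which tends to zero in $L^1$. Hence $\rho_\infty^2(I-P)V\to0$ in $L^1$. As $(I-P)V$ is bounded,

$$\rho_\infty(I-P)V\to0\quad\text{in }L^2. \tag{10}$$

This implies the last assertion.

After rescaling, the right side of the third identity in (8) tends to zero in distributions. So the bounded sequence $2V\otimes V$ converges weak-$*$ to $P$. By (10), $(I-P)P=0$. Thus $P$ is an orthogonal projection, and its rank is 1.

Along a further subsequence, $R\tilde eV$ converges weakly in $L^2$ to some $G$. By (10), $(I-P)G=0$. The first identity in (8) becomes $\operatorname{div}(\rho_\infty^2P)=2\rho_\infty G$ in the limit. Since $\rho_\infty$ is smooth and positive,

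$$\operatorname{div}P\in L^2_{\rm loc},\qquad(I-P)\operatorname{div}P=0 .$$

The function $\zeta=P_{11}-P_{22}+2iP_{12}$ has modulus 1, and $\partial_z\zeta=\operatorname{div}P$ as in (9). By ellipticity of $\partial_z$, $\zeta\in H^1_{\rm loc}$.

Every $H^1$ map from a disc to the unit circle has a real $H^1$ phase [1], unique up to a constant multiple of $2\pi$. Hence $\zeta=e^{2i\theta}$ with $\theta\in H^1_{\rm loc}(\mathbb R^2)$, and $P=n\otimes n$. Finally $\operatorname{div}P=(\operatorname{div}n)\,n+(n\cdot\nabla\theta)\,n^\perp$, so $n\cdot\nabla\theta=0$. •

So the normals to the stripes are straight lines. Such lines cannot cross, and must therefore be parallel. We make this precise by the kinetic argument of Jabin, Otto and Perthame [6].

**Lemma 9** *The function $\theta$ is constant.*

*Proof.* Write $n_\psi=(\cos\psi,\sin\psi)$. For $h\in C_c(\mathbb R)$, the vector field $\int_{-\infty}^{\theta(y)}h(\psi)n_\psi\,d\psi$ has divergence $h(\theta)\,n\cdot\nabla\theta=0$. Test this against a countable dense set of test functions and let $h$ vary. We obtain

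$$n_\psi\cdot\nabla\mathbf 1_{\{\theta>\psi\}}=0\quad\text{for almost every }\psi .$$

For such $\psi$, the set $\{\theta>\psi\}$ is, up to a null set, a union of complete lines parallel to $n_\psi$.

If $\theta$ is not constant, choose two such values with $\psi_1<\psi_2<\psi_1+\pi$, both strictly between the essential infimum and supremum of $\theta$. The sets $\{\theta\le\psi_1\}$ and $\{\theta>\psi_2\}$ have positive measure and are unions of lines in two different directions. They therefore meet in a set of positive measure. But they are disjoint. •

### B.3 Conclusion

The vector $n$ is now constant. Writing $\partial_\perp=n^\perp\cdot\nabla$, lemma 8 says that

$$\|\partial_\perp u\|=o(R). \tag{11}$$

*The orientation index.* The measure $\mu'=(2\pi)^{-2}|\hat u|^2d\xi$ satisfies $\mu'\le\mu_v$. By (7), its mass is

$$\tfrac12\|\rho\|^2+\tfrac12\int ue=2c^2\|A\|^2+o(R^2).$$

By lemma 5, $\mu_v-\mu'$ then has mass $o(R^2)$. By (7) and (11),

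$$\int\big[(|\xi|^2-1)^2+(\xi\cdot n^\perp)^2\big]d\mu'=o(R^2).$$

So $\mu_v/Q(v)$ concentrates at $\pm n$, and $\mathcal O(v)\to1$.

*The synapses.* Let $Z=(u-i\,n\cdot\nabla u)\,e^{-in\cdot x}$. Then $n\cdot\nabla Z=-i(e-\partial_\perp^2u)e^{-in\cdot x}$. Since $u$ is band-limited, $\|\nabla Z\|\lesssim\|e\|+\|\partial_\perp u\|=o(R)$. Also $\big||Z|-\rho\big|\le|\partial_\perp u|$, so $\big\||Z|-2cA\big\|=o(R)$.

Put $\vartheta(x)=n\cdot x+\arg Z(x)$ and $\chi(x,h)=\cos(n\cdot h+\vartheta(x))$. As $u=\operatorname{Re}(Ze^{in\cdot x})$,

$$\|u(\cdot+h)-2cA\,\chi(\cdot,h)\|=o(R)\quad\text{uniformly for }|h|\le L .$$

Translate the last integral in (7) by $h$ and substitute this approximation. Because $\|A(\cdot+h)-A\|\lesssim L$, we get

$$\int A(x)^2\int_{|h|<L}|\chi(x,h)|\,\big|v(x+h)-\operatorname{sign}\chi(x,h)\big|\,dh\,dx=o(R^2).$$

For each $x$, the set where $|\chi|<\delta$ occupies a fraction $O(\delta)$ of the window. Hence $\limsup D_L(v,n)\lesssim\delta$ for every $\delta>0$. This proves theorem 2. •

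## C Proof of Theorem 3

It suffices to consider a sequence with $R\to\infty$, $R/\ell\to0$ and $g\to0$. Below, $\omega$ ranges over the unit circle and $d\omega$ is arc length.

**Lemma 10** *Fix $\delta>0$. Uniformly in the state $v$ and the unit vector $n$, as $R\to\infty$ and $k\to1$,*

$$\int_{|\omega\cdot n|\ge\delta}|\hat W(k\omega)|^2\,|\omega\cdot n|\,d\omega\le\big(32\sqrt\pi+o(1)\big)R^3 .$$

*Proof.* By rotating and rescaling we may take $n=(1,0)$ and $k=1$. Call the integral $J$. The function

$$u(x)=\int_{|\omega_1|\ge\delta}\hat W(\omega)\,|\omega_1|\,e^{i\omega\cdot x}d\omega$$

is real and solves $\Delta u+u=0$, and $J=\int Wu$. By lemma 1,

$$J\le\int A|u|\le c\int A\rho+\int|\nabla A|\,|X| . \tag{12}$$

Use $p=\omega_2$ as the parameter on the arc $\omega_1\ge\delta$, and write $h(p)=\hat W(\omega)$ there. Then $J=2\int|h|^2dp$ and $u=2\operatorname{Re}f$, where

$$f(x)=\int h(p)\,e^{i(x_1\sqrt{1-p^2}+x_2p)}dp .$$

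By Plancherel's theorem, each of $|f|^2$, $|\nabla f|^2$ and $|D^2f|^2$ has integral $\pi J$ on every line $x_1=\text{const}$. Since $|X|\lesssim|\nabla u|+|D^2u|$, the Cauchy–Schwarz inequality on these lines bounds the last term of (12) by $O(\sqrt{JR})$.

Plancherel's theorem also gives

$$\int\rho^2dx_2=4\pi J+8\pi\operatorname{Re}\int p^2h(p)h(-p)\,e^{2ix_1\sqrt{1-p^2}}dp .$$

Integrate this against $A_1=e^{-x_1^2/2R^2}$. The oscillating term contributes $O(JRe^{-2\delta^2R^2})$. Therefore

$$\Big(c\int A\rho\Big)^2\le c^2\int\frac{A^2}{A_1}\int A_1\rho^2=c^2\cdot\sqrt2\,\pi R^2\cdot4\pi J\sqrt{2\pi}\,R\,(1+o(1))=\big(32\sqrt\pi+o(1)\big)R^3J .$$

Substitute in (12) and divide by $\sqrt J$. •

Let $\lambda=R^{-2/3}\ell^{-1/3}$. Then $\lambda R\to0$, $\lambda\ell\to\infty$ and $\lambda^2\ell R\to\infty$.

**Lemma 11** *There is a state $v_0$ consisting of concentric rings, with $\int Av_0=gN$, such that uniformly for $|k-1|\le\lambda$,*

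$$\int|\widehat{Av_0}(k\omega)|^2d\omega=\big(32\sqrt2\,\Gamma(3/4)^2+o(1)\big)R^3 .$$

*Proof.* Take $v_0=\operatorname{sign}(\cos(r-\pi/4)-\cos p)$, where $r=|x|$ and $p\in[0,\pi]$ is chosen so that $\int Av_0=gN$. Averaging over the oscillations in $r$ gives $2p/\pi-1=g+o(1)$. Hence $p\to\pi/2$, and the mean of $v_0\cos(r-\pi/4)$ over a period tends to $c$.

The Bessel function satisfies $J_0(y)=\sqrt{2/\pi y}\,\cos(y-\pi/4)+O(y^{-3/2})$ for $y>0$. Also $\cos(kr-\pi/4)=\cos(r-\pi/4)+O(\lambda r)$. So

$$\widehat{Av_0}(k\omega)=2\pi\int_0^\infty Av_0\,J_0(kr)\,r\,dr=2\pi c\sqrt{2/\pi}\;R^{3/2}\Big(\int_0^\infty e^{-y^2/2}y^{1/2}dy+o(1)\Big).$$

The last integral equals $2^{-1/4}\Gamma(3/4)$. Square and multiply by $2\pi$. •

Put

$$\kappa=(2\pi)^{-2}\int_{|k-1|\le\lambda}\hat C(k)\,k\,dk .$$

The lower bound in (3) gives $\kappa\gtrsim1/\ell$. Outside the band $||\xi|-1|\le\lambda$, the upper bound gives $\hat C\le(\ell\lambda)^{-2}$. So, for any state, the mass of $\mu_v$ outside the band is at most $\pi R^2/(\ell\lambda)^2=o(\kappa R^3)$.

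Given $v$, measure the angle $\psi$ from a direction $n$ for which $\mathcal O(v)Q(v)=\int\cos2\psi\,d\mu_v$. Since $\cos^2\psi\le|\cos\psi|\,\mathbf 1_{|\cos\psi|\ge\delta}+\delta^2$, lemma 10 gives

$$\Big(\frac{1+\mathcal O(v)}2-\delta^2\Big)Q(v)\le\big(32\sqrt\pi+o(1)\big)\kappa R^3 .$$

Lemma 11 gives

$$Q(v_0)\ge\big(32\sqrt2\,\Gamma(3/4)^2-o(1)\big)\kappa R^3 .$$

As $\delta$ is arbitrary, the second statement of the theorem follows. If $v$ is a ground state, then $Q(v)\ge Q(v_0)$ by (2), and so

$$\limsup\mathcal O(v)\le\frac{\sqrt{2\pi}}{\Gamma(3/4)^2}-1=0.669\ldots<0.7 .\qquad\bullet$$

## D Solution for the model system

Each grating in theorem 4 has mean zero and a fundamental of amplitude $2c$. It therefore has $Q=2c^2\|A\|^2$. By lemma 5, with $\eta=\iota=0$, no state has larger $Q$. So these gratings are ground states.

Conversely, by (2) and lemma 5, the drive of any ground state satisfies $e=0$, $\rho\equiv2c$ and $uv=|u|$. Then $\tau$ is constant, and (8) and (9) give $\partial_zq=0$. As $q$ is periodic, $S$ is constant.

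Averaging the third identity in (8) gives $S=2\langle\nabla u\otimes\nabla u\rangle$. The second gives $(S-\tau I)\nabla u=0$, and hence $(S-\tau I)S=0$. So $S=\tau\,n\otimes n$ for a constant unit vector $n$, and $\nabla u$ is everywhere parallel to $n$. It follows that $u=2c\cos(n\cdot x+\vartheta)$, and $v=\operatorname{sign}u$ almost everywhere. •
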